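# The Possible Limits of Yu's Nearest Neighbor Density Estimator for Negatively Dependent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be Yu's density estimator, built from $m_n=o(n)$ observations on each side of a point, for a negatively dependent sequence with common density $f$. We ask what $f_n$ can converge to when $m_n$ is too small for the known consistency theorems. If $m_n\to\infty$ and $\liminf m_n/\sqrt n=0$, the possible subsequential limits are exactly the functions between $0$ and $2f$, wrong probability densities included. For nondecreasing $m_n$, a limit along the whole sequence is at most $f$ almost everywhere, and $\liminf f_n\le4(\sqrt2-1)f$ almost everywhere. If also $m_n=n^{o(1)}$, the last constant becomes $\ln4$, which is best possible for slowly varying $m_n$ with $m_n/\ln n\to\infty$. All our examples are negatively associated.

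## 1. Introduction and Lemmas

Yu [1] estimated a density on $\mathbb R$ by means of an interval holding equally many observations on the two sides of a point. Let $m_n$ be a positive integer and $\nu_n(J)$ the number of $X_1,\dots,X_n$ in $J$. Let $A_n(x)$ be the $m_n$th largest of these observations in $(-\infty,x]$, and $B_n(x)$ the $m_n$th smallest in $(x,\infty)$. Ties are counted with multiplicity, and the values $-\infty$, $+\infty$ are used if there are too few observations. The estimator is
$$f_n(x)=\frac{2m_n}{n\,(B_n(x)-A_n(x))},\tag{1.1}$$
and we call $[A_n(x),B_n(x)]$ the *window* at $x$.

Yu proved consistency for independent observations. Zeng and Wu [2] obtained weak and strong rates for negatively dependent observations, under conditions that force $m_n/\sqrt n\to\infty$. For the better known estimator of Loftsgaarden and Quesenberry [3], whose window is centered at $x$, see Moore and Yackel [4] and Devroye and Wagner [5] for independent samples, and Wang and Wu [6] for $m$-extended negatively dependent samples. These works give conditions under which the limit is $f$. We ask which other limits can occur.

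The question is peculiar to (1.1). By Fatou's lemma, a nonnegative kernel estimator with vanishing bandwidth has lower limit at most $f$ almost everywhere, along any subsequence, once the empirical distribution converges. The same holds for the estimator of [3], which is at least $\beta$ exactly when a box kernel estimator with bandwidth depending on $\beta$ is. So these estimators cannot approach a wrong probability density. For (1.1) the factor $1$ splits into three. Under the conditions of Section 2, it is $2$ for subsequential limits, $1$ for full limits, and $\ln4$ for the lower limit when $m_n$ grows slowly.

The last constant comes from de Bruijn and Erdős [7]. They showed that for any sequence on a circle of length one, $n$ times the largest sum of $r$ consecutive gaps has upper limit at least $1/\ln(1+1/r)$; see [8, 9] for recent progress. We borrow their idea of comparing the times $N$ and $2N$. Their bound concerns the longest window, and with $r=2m_n-1$ it corresponds to a factor tending to $1$ as $m_n\to\infty$. We constrain the window only at almost every point, and then the constant for $r=1$ persists.

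We first fix terminology and prove the auxiliary results.

**Definition 1.1.** A sequence $\{X_n\}$ is *negatively dependent* (ND) if, for every $n$ and all real $x_1,\dots,x_n$,
$$P(X_i\le x_i,\ i\le n)\le\prod_{i\le n}P(X_i\le x_i),\qquad P(X_i>x_i,\ i\le n)\le\prod_{i\le n}P(X_i>x_i).$$
It is *negatively associated* (NA) if bounded nondecreasing functions of disjoint finite sets of its terms have nonpositive covariance. NA implies ND, and nondecreasing maps of the terms preserve both [10].

Throughout, $h_n=m_n/n\to0$, and the $X_i$ have common distribution function $F$ and density $f$, with $f=F'$ wherever $F'$ exists. We write $|E|$ for Lebesgue measure and $\Phi,\phi$ for the standard normal distribution function and density. Put $Q(u)=\inf\{x:F(x)\ge u\}$ and $U_i=F(X_i)$, so that $X_i=Q(U_i)$ a.s. Let $\tilde f_n$ be the estimator (1.1) computed from the $U_i$.

Under ND, the indicators of the events $\{X_i\le x\}$ have nonpositive covariances, so they obey the strong law. Hence almost surely
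$$\nu_n(J)/n\longrightarrow\int_Jf\quad\text{for every interval }J.\tag{1.2}$$

**Lemma 1.2.** (i) *For every open interval $J$ we have $\int_Jf_n\le2(\nu_n(J)+m_n)/n$. If $\nu_n(J)<m_n$, then $\int_Jf_n\le2h_n$.*

(ii) *If $0<F(x)<1$ and $F'(x)$ exists, then*
$$f_n(x)=\tilde f_n(F(x))\,(f(x)+o(1))\tag{1.3}$$
*as the length of the window of $\tilde f_n$ at $F(x)$ tends to zero, which it does under (1.2). If $F(x)\in\{0,1\}$, then $f_n(x)=0$ a.s.*

*Proof.* If $\nu_n(J)<m_n$, the window at each point of $J$ contains $J$, so $f_n\le2h_n/|J|$ on $J$. A general $J$ is cut into at most $\nu_n(J)/m_n+1$ such intervals by every $m_n$th observation in it.

For (ii), the window of $\tilde f_n$ is $[F(A_n),F(B_n)]$, so the factor in (1.3) is $(F(B_n)-F(A_n))/(B_n-A_n)$. Its numerator tends to zero. If $f(x)>0$, this forces $A_n,B_n\to x$. If $f(x)=0$, the quotient is small whether or not $B_n-A_n$ is small. In the last case all observations lie on one side of $x$. □

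**Lemma 1.3.** *For an ND sequence and $u,\varepsilon\in(0,1)$,*
$$P\Big(\tilde f_n(u)>\frac1{1-\varepsilon}\Big)\le\frac{8n(u+h_n)}{\varepsilon^2m_n^2}.$$

*Proof.* On this event, one of the two intervals of length $(1-\varepsilon)h_n$ adjacent to $u$ contains at least $m_n$ of the $U_i$. Each of the two counts has mean at most $(1-\varepsilon)m_n$. Each is a difference of two counts on left half-lines, whose variances are at most $n(u+h_n)$. Apply Chebyshev's inequality. □

The next lemma is a form of the classical argument on Pólya peaks.

**Lemma 1.4.** *Let $m_n$ be nondecreasing and $\gamma>\liminf\ln m_n/\ln n$. Then, for infinitely many $N$,*
$$m_n\le m_N(n/N)^\gamma\qquad(N\le n\le2N).\tag{1.4}$$

*Proof.* Otherwise $m_n/n^\gamma$ increases along some sequence $N_1<N_2<\cdots$ with $N_{j+1}\le2N_j$. By monotonicity, $m_n/n^\gamma\ge2^{-\gamma}m_{N_1}/N_1^\gamma$ for all $n\ge N_1$, contrary to the choice of $\gamma$. □

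The function $r=\phi/\Phi$ is decreasing, and $r(y)\sim|y|$ as $y\to-\infty$. Thus $K=\sup_{y\le0}r(y)/r(y+1)$ satisfies $1\le K<\infty$.

**Lemma 1.5.** *Let $a,b>0$ and $a^2+b^2\le1/4$. Let $(S,T)$ be centered Gaussian with variances $1-a^2$, $1-b^2$ and covariance $-ab$. Let $(V,W)$ be independent of $(S,T)$, with $V$ and $W$ confined to fixed intervals of lengths $a/K$ and $b/K$. Then*
$$P(S>V,\,T>W)\le P(S>V)\,P(T>W).\tag{1.5}$$

*Proof.* We begin with a Lipschitz bound of a known kind (see [11] for general versions). Let $Z\in[0,1]$ be independent of a standard normal $\zeta$, let $D$ be the distribution function of $Z+\zeta$, and put $g=D^{-1}\circ\Phi$. If $x=g(y)$, then $x\le y+1$, so
$$D'(x)=E[r(x-Z)\Phi(x-Z)]\ge r(y+1)\Phi(y).$$
Hence $0<g'(y)=\phi(y)/D'(x)\le K$ for $y\le0$. Replacing $Z$ by $1-Z$ gives the same bound for $y>0$.

Write $(S,T)=(S_1-a\zeta_1/K,\ T_1-b\zeta_2/K)$, where $\zeta_1,\zeta_2$ are independent standard normal variables, independent of the Gaussian pair $(S_1,T_1)$. This is possible because the covariance matrix required of $(S_1,T_1)$ is at least half the identity. By the first paragraph, $V_1=V+a\zeta_1/K$ and $W_1=W+b\zeta_2/K$ are distributed as $g_1(\zeta)$ and $g_2(\zeta)$, where $0<g_1'\le a$ and $0<g_2'\le b$.

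For $0\le\lambda\le1$, let $(S_\lambda,T_\lambda)$ be Gaussian with the marginals of $(S_1,T_1)$, covariance $-\lambda ab$ and density $\varphi_\lambda$. Let $(\eta_1,\eta_2)$ be an independent standard normal pair with correlation $\lambda$, and put
$$p(\lambda)=P(S_\lambda>g_1(\eta_1),\ T_\lambda>g_2(\eta_2)).$$
The right side of (1.5) is $p(0)$. The left side is at most $p(1)$, by the Fréchet upper bound for the joint distribution function of $(V_1,W_1)$.

The derivative of a bivariate Gaussian density with respect to its covariance is its mixed second derivative [12]. Applying this to both pairs gives
$$p'(\lambda)=E\big[\varphi_\lambda(g_1(\eta_1),g_2(\eta_2))\,\big(g_1'(\eta_1)g_2'(\eta_2)-ab\big)\big]\le0.\qquad\square$$

All our examples come from the following lemma. Put $c_0=(12K)^{-2}$.

**Lemma 1.6.** *Let $G_1,G_2,\dots$ be random distribution functions on $[0,1]$, with any joint law. Suppose that, for some constants $\varepsilon_i$,*
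$$EG_i(u)=u,\qquad|G_i(u)-u|\le\varepsilon_i\min(u,1-u),\qquad\sum_i\varepsilon_i^2<c_0.\tag{1.6}$$
*Let $P_0$ be the law of $(G_i,U_i)_{i\ge1}$ when, given the $G_i$, the $U_i$ are independent with distribution functions $G_i$. Then there is a law $P\ll P_0$ under which $\{U_i\}$ is an NA sequence of uniform variables.*

*Proof.* We may assume $\varepsilon_i>0$. Put $\delta_i=6K\varepsilon_i$ and $\sigma_i^2=1-\delta_i^2$, so that $\sum\delta_i^2<1/4$. Let $\{\xi_i\}$ be centered Gaussian and independent of $\{G_i\}$, with $E\xi_i\xi_j=1_{\{i=j\}}-\delta_i\delta_j$. Define
$$U_i=G_i^{-1}(\Phi(\xi_i/\sigma_i)).$$
Then $P(U_i\le u)=EG_i(u)=u$.

The covariance matrix of $(\xi_1,\dots,\xi_n)$ is at most the identity and has determinant at least $3/4$. So the law of $\{\xi_i\}$ is at most twice the standard Gaussian product law. Since $\sum(\sigma_i^{-2}-1)^2<\infty$, dividing the coordinates by $\sigma_i$ takes that product law to an equivalent one, by Kakutani's theorem [13]. Hence $P\ll P_0$.

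We have $U_i=\Phi(R_i(\xi_i)/\sigma_i)$, where $R_i(x)=\sigma_i\Phi^{-1}(G_i^{-1}(\Phi(x/\sigma_i)))$ is nondecreasing. By (1.6) and the bound $(\Phi^{-1})'(v)\le\sqrt{\pi/2}/\min(v,1-v)$, the map $\Phi^{-1}\circ G_i\circ\Phi$ moves points by at most $3\varepsilon_i$. So does its generalized inverse, and therefore
$$|R_i(x)-x|\le3\varepsilon_i.\tag{1.7}$$

Let $I,J$ be disjoint, nonempty finite index sets. It suffices to show that an increasing event $\mathcal A$ of $(R_i(\xi_i))_{i\in I}$ and an increasing event $\mathcal B$ of $(R_i(\xi_i))_{i\in J}$ are nonpositively correlated. Let $a,b$ be the Euclidean norms of $\delta_I,\delta_J$, and decompose orthogonally
$$\xi_I=\xi_I^\perp+S\delta_I/a,\qquad\xi_J=\xi_J^\perp+T\delta_J/b.$$
Then $\xi_I^\perp$, $\xi_J^\perp$ and $(S,T)$ are independent, and $(S,T)$ is as in Lemma 1.5.

Fix $\xi_I^\perp$ and $\xi_J^\perp$. Up to a null set, $\mathcal A=\{S>V\}$, where $V$ is a function of the maps $R_i$. Raising $S$ by $a/K$ raises each $\xi_i$, $i\in I$, by $6\varepsilon_i$. By (1.7), this outweighs any change in $R_i$. So $V$ is either a constant $\pm\infty$, a trivial case, or confined to an interval of length $a/K$. Similarly $\mathcal B=\{T>W\}$. Lemma 1.5 gives
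$$P(\mathcal A\cap\mathcal B\mid\xi_I^\perp,\xi_J^\perp)\le P(\mathcal A\mid\xi_I^\perp)\,P(\mathcal B\mid\xi_J^\perp),$$
and we take expectations. □

The last lemma is a standard property of Kakutani's splitting procedure [14]. Let $0<p<1/2$ with $\ln p/\ln(1-p)$ irrational, and put $H=-p\ln p-(1-p)\ln(1-p)$. Starting from $[0,1)$, cut each piece longer than $\ell$ in the ratio $p:(1-p)$ until no such piece remains. Let $\mathcal S(\ell)$ be the set of left endpoints, regarded as a subset of the circle. It has gaps at most $\ell$ and grows as $\ell$ decreases.

**Lemma 1.7.** *An arc of length $w$ contains $(1+o(1))w/(H\ell)$ points of $\mathcal S(\ell)$, uniformly as $w/\ell\to\infty$.*

*Proof.* Let $\Sigma_j$ be the nonlattice random walk with steps $-\ln p$ and $-\ln(1-p)$, taken with probabilities $p$ and $1-p$. By the key renewal theorem [15, Chapter XI], the total number of cuts is
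$$E\sum_{j\ge0}e^{\Sigma_j}1_{\{\Sigma_j<\ln(1/\ell)\}}\sim\frac1{H\ell}.$$
By scaling, a piece of length $v$ receives $(1+o(1))v/(H\ell)$ points as $v/\ell\to\infty$. Apply this to the pieces defining $\mathcal S(\sqrt{w\ell})$, whose lengths lie between $p\sqrt{w\ell}$ and $\sqrt{w\ell}$. □

## 2. Main Results

In the theorems, $f$ is an arbitrary density, every sequence has marginal density $f$, and $m_n/n\to0$. "Almost everywhere" (a.e.) refers to Lebesgue measure in $x$.

**Theorem 2.1.** (i) *For every ND sequence, almost surely, every subsequence satisfies $\liminf_kf_{n_k}\le2f$ a.e.*

(ii) *Let $m_n\to\infty$ and $\liminf m_n/\sqrt n=0$. There is a single NA sequence with the following property. For each measurable $g$ with $0\le g\le2f$, there is a nonrandom subsequence along which, almost surely, $f_n\to g$ in $L^1$ and a.e.*

(iii) *If $\liminf m_n/\sqrt n>0$, no ND sequence has $f_n\to2f$ in $L^1$ almost surely along a nonrandom subsequence.*

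**Theorem 2.2.** *Let $m_n$ be nondecreasing.*

(i) *For every ND sequence, almost surely, $\lim f_n(x)\le f(x)$ at almost every $x$ where the limit exists.*

(ii) *Suppose that $m_n/\ln n\to\infty$ and $m_n=O(n^\gamma)$ for some $\gamma<1/2$. For each measurable $g$ with $0\le g\le f$, there is an NA sequence for which, almost surely, $f_n\to g$ a.e.*

**Theorem 2.3.** *Let $m_n$ be nondecreasing and $\alpha=\liminf\ln m_n/\ln n$. Put $C(t)=2(2^t-1)/t$ for $t>0$, and $C(0)=\ln4$.*

(i) *For every ND sequence, almost surely,*
$$\liminf_{n\to\infty}f_n\le C\big(\min(\alpha,\tfrac12)\big)\,f\quad\text{a.e.}$$
*If $m_n/\sqrt n$ is unbounded, the constant may be replaced by $1$.*

(ii) *Suppose that $m_n$ is regularly varying with index $\alpha<1/2$ and $m_n/\ln n\to\infty$. For each $c<\ln4$, there is an NA sequence for which, almost surely, $\liminf f_n\ge cf$ a.e.*

**Remark 2.4.** Theorem 2.1 allows the limit $2Ff$, the density of the larger of two independent observations. By Theorem 2.2, for nondecreasing $m_n$ no wrong probability density is an a.e. limit of the whole sequence. Nevertheless, by Theorem 2.3, $f_n(x)$ can exceed $f(x)$ by 38% for all large $n$, at almost every $x$ with $f(x)>0$.

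The constant in Theorem 2.3(i) is sharp for the slowly varying $m_n$ covered by (ii). For regular variation of index $0<\alpha<1/2$, the best constant lies between $\ln4$ and $C(\alpha)<4(\sqrt2-1)$, and we have not determined it. The examples are rounded observations and contain ties. The upper bounds hold with or without ties.

In the constructions we put $X_i=Q(U_i)$ and work under $P_0$. By Lemma 1.6, almost sure conclusions carry over to the NA law $P$.

*Proof of Theorem 2.1.* (i) By Lemma 1.2(i), (1.2) and Fatou's lemma, $\int_J\liminf_kf_{n_k}\le2\int_Jf$ for every interval $J$.

(ii) Choose continuous functions $\theta_k:[0,1]\to(0,2)$ such that every tail of $\{\theta_k\}$ is dense in $\{\theta\in L^1[0,1]:0\le\theta\le2\}$. We define $0=n_0<n_1<\cdots$ inductively. The $G_i$ will be equal within each block $n_{k-1}<i\le n_k$ and independent between blocks.

Suppose the first $k-1$ blocks are fixed. Write $\theta=\theta_k$ and $g=\theta(F)f$. Let the candidate $n$ for $n_k$ tend to infinity through values with $m_n/\sqrt n\to0$, and put $\eta=(m_n/\sqrt n)^{1/2}$. Define
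$$t_0=\eta,\qquad t_{j+1}=t_j+2h_n/\theta(t_j),$$
stopping at the last point $t_q\le1-\eta$. Let $\Theta$ be uniform on $(0,1)$. For each $j<q$, move the Lebesgue mass of $(t_j,t_{j+1}]$ to the point $y_j=t_j+\Theta(t_{j+1}-t_j)$, and leave the remaining mass in place. Use the resulting distribution function in block $k$. The first two conditions of (1.6) hold with $\varepsilon=2h_n/(\eta\min\theta)$, and $n\varepsilon^2\to0$.

Fix $u\in(0,1)$ and let $y_j\le u<y_{j+1}$. These two points are at distance $(1+o(1))2h_n/\theta(u)$. Each receives a binomial number of observations with mean $(1+o(1))2m_n/\theta(u)$. Since $\theta(u)<2$, both numbers are at least $m_n$ with probability tending to one. At most $n_{k-1}<m_n$ observations lie strictly between the two points, so the window is then $[y_j,y_{j+1}]$. Thus $\tilde f_n(u)\to\theta(u)$ in probability. By (1.3) and dominated convergence,
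$$\int(g-f_n)_+\to0\quad\text{in probability.}\tag{2.1}$$

By Lemma 1.2(i), each interval $(Q(y_j),Q(y_{j+1}))$ contributes at most $2h_n$ to $\int f_n$. Moreover,
$$2h_nq=\sum_{j<q}\theta(t_j)(t_{j+1}-t_j)\to\int_0^1\theta=\int g.$$
The two remaining open half-lines contain $o_P(n)$ observations and contribute $o_P(1)$. Together with (2.1), this gives
$$\|f_n-g\|_1=2\int(g-f_n)_++\int f_n-\int g\to0\quad\text{in probability.}$$

Choose $n_k$ so that $n_k\varepsilon^2<2^{-k}c_0$ and $P_0(\|f_{n_k}-g\|_1>2^{-k})<2^{-k}$. Then (1.6) holds, and by the Borel–Cantelli lemma
$$\sum_k\|f_{n_k}-\theta_k(F)f\|_1<\infty\quad\text{a.s.}$$
Any $g$ with $0\le g\le2f$ equals $\theta(F)f$ a.e., where $\theta=(g/f)\circ Q$. Choose $k_1<k_2<\cdots$ with $\|\theta_{k_j}-\theta\|_1\le2^{-j}$. Then $\sum_j\|f_{n_{k_j}}-g\|_1<\infty$ a.s., which gives both modes of convergence.

(iii) Suppose $m_n\ge c\sqrt n$ with $c>0$. Lemma 1.3 with $\varepsilon=1/4$ and (1.3) give
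$$\limsup_nP\big(f_n(x)>\tfrac32f(x)\big)\le128F(x)/c^2$$
for almost every $x$ with $f(x)>0$. The right side is below $1/2$ on a set of such $x$ of positive measure. Convergence to $2f$ would make these probabilities tend to $1$ for almost every such $x$, along a further subsequence. □

One reduction serves both remaining upper bounds. If $m_n/\sqrt n$ is unbounded, Lemma 1.3 gives $\liminf\tilde f_n(u)\le1$ a.s. for each $u$. Then $\liminf f_n\le f$ a.e., almost surely, by (1.3), Theorem 2.1(i) and Fubini's theorem. So in Theorems 2.2(i) and 2.3(i) we may assume $\alpha=\liminf\ln m_n/\ln n\le1/2$. We fix $\gamma\in(\alpha,1)$ and let $N\to\infty$ through the integers satisfying (1.4). The rest of those two proofs is deterministic and uses only (1.2).

*Proof of Theorem 2.2.* (i) Let $g$ denote the limit where it exists. It is finite a.e. by Theorem 2.1(i). By the theorems of Egorov and Lusin, it suffices to prove $g\le f$ a.e. on a compact set $E$ on which $g$ is positive and continuous and the convergence is uniform.

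Fix $\lambda\in(1,2]$ and a density point $x_0\in E$ of $E$. Put
$$\ell=\frac{2h_N}{g(x_0)},\qquad\rho_N=\frac1{m_N}\sum_{i\le\lambda N}\delta_{(X_i-x_0)/\ell}.$$
We claim that, for every $R>0$,
$$\liminf_N\rho_N[-R,R]\ge4R-6.\tag{2.2}$$

We may assume that the lower limit is finite. Pass to a subsequence attaining it, along which the restrictions of $\rho_N$ to $[-R,R]$ converge weakly to a measure $\rho$. Since $\rho$ has countably many atoms, we can choose $t\in(\lambda^{\gamma-1},1)$ such that no two distinct atoms differ by an integer multiple of $t$.

Let $n$ be the first index after $N$ with $h_n\le th_N$. By (1.4), $n\le\lambda N$ for large $N$. Since $h_n\ge(1-1/n)h_{n-1}$, we have $h_n/h_N\to t$. Consider the nondecreasing functions
$$a_N(s)=\frac{A_n(x_0+\ell s)-x_0}{\ell},\qquad b_N(s)=\frac{B_n(x_0+\ell s)-x_0}{\ell}.$$
They satisfy $a_N(s)\le s<b_N(s)$. Also $b_N(s)-a_N(s)\to t$ uniformly over bounded $s$ with $x_0+\ell s\in E$, and hence in measure on bounded intervals. By Helly's theorem, a further subsequence converges pointwise to finite functions $a,b$ with $b=a+t$ a.e.

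The statements $B_n(x)\le y$ and $A_n(y)>x$ both mean $\nu_n((x,y])\ge m_n$. Passing to the limit, for almost every $(s,z)$,
$$b(s)<z\iff a(z)>s\iff b(z)>s+t.$$
Applying this to the pair $(z,s+t)$ shows that the last condition is equivalent to $b(s+t)<z+t$, again for almost every $(s,z)$. Therefore $b(s+t)=b(s)+t$ a.e.

Consequently, for almost every $s\in(-R,-R+t)$, the points $s_j=s+jt$ are not atoms of $\rho$, and
$$y_j:=b(s_j)=a(s_{j+1})=b(s)+jt\in[s_j,s_{j+1}].$$
Each of $(s_j,b_N(s_j)]$ and $[a_N(s_{j+1}),s_{j+1}]$ has $\rho_N$-mass at least $m_n/m_N\ge1$. So, whenever $j\ge0$ and $s_{j+1}<R$,
$$\rho[s_j,y_j]\ge1,\qquad\rho[y_j,s_{j+1}]\ge1.$$
There are at least $2R-2$ such $j$. By the choice of $t$, at most one $y_j$ is an atom, and for all the others $\rho[s_j,s_{j+1}]\ge2$. This proves (2.2).

Take $R=Lg(x_0)/2$ with $L>0$ fixed. Then (2.2) reads
$$\liminf_Nm_N^{-1}\nu_{\lfloor\lambda N\rfloor}([x_0-Lh_N,x_0+Lh_N])\ge2Lg(x_0)-6.$$
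Let $J$ be a bounded interval and $J'$ an open interval containing its closure. Integrating over $x_0\in E\cap J$, Fatou's lemma and (1.2) give
$$\int_{E\cap J}(2Lg-6)\le\lim_N\frac{2L}N\nu_{\lfloor\lambda N\rfloor}(J')=2L\lambda\int_{J'}f.$$
Divide by $2L$, let $L\to\infty$ and $\lambda\downarrow1$, and shrink $J'$ to $J$. We obtain $\int_{E\cap J}g\le\int_Jf$ for all $J$, so $g\le f$ a.e. on $E$.

(ii) Here $\gamma<1/2$ is the exponent in the statement. Write $g=\theta(F)f$ with $0\le\theta\le1$, and fix $\beta\in(1/2,1-\gamma)$. At stage $k$, divide $(0,1]$ into cells of length $w_k=1/\lceil2^{\beta k}\rceil$.

For each cell $\Gamma\subset[1/k,1-1/k]$, let $\theta_\Gamma$ be the mean of $\theta$ on $\Gamma$. Multiply Lebesgue measure on $\Gamma$ by $\theta_\Gamma$, and put the missing mass at a uniformly chosen point of $\Gamma$. Use the resulting distribution function as $G_i$ for $2^k\le i<2^{k+1}$ and $k\ge k_0$, and put $G_i(u)=u$ for earlier $i$. Then (1.6) holds with $\varepsilon_i=kw_k$, if $k_0$ is large.

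Fix $u\in(0,1)$ and put $r_k=k2^{(\gamma-1)k}$, so that $r_k=o(w_k)$. The expected number of atoms of stages $j\le k$ within distance $r_k$ of $u$ is at most $2r_k\sum_{j\le k}w_j^{-1}$. This is summable in $k$, so almost surely there are no such atoms for large $k$.

Condition on the $G_i$. For fixed $c>0$ and $2^k\le n<2^{k+1}$, we eventually have $ch_n\le r_k$. The number of $U_1,\dots,U_n$ in either interval of length $ch_n$ adjacent to $u$ then has conditional mean at most $cm_n$. If $u$ is a Lebesgue point of $\theta$, this mean is $(\theta(u)+o(1))cm_n$. Indeed, the averages of $\theta$ over cells within distance $w_j$ of $u$ tend to $\theta(u)$ as $j\to\infty$, and any fixed number of stages accounts for $o(n)$ indices.

By Bernstein's inequality and $m_n/\ln n\to\infty$, these counts differ from their conditional means by $o(m_n)$ almost surely, for all rational $c$. Hence $\limsup\tilde f_n(u)\le1$, and $\tilde f_n(u)\to\theta(u)$ at Lebesgue points. Since $F$ maps $f\,dx$ to Lebesgue measure, Lemma 1.2(ii) and Fubini's theorem complete the proof. □

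*Proof of Theorem 2.3.* (i) For $\beta>0$ and an integer $n_0$, let
$$E=\{x:f_n(x)\ge\beta\text{ for all }n\ge n_0\}.$$
We prove that, for every bounded interval $J$,
$$\beta|E\cap J|\le C(\gamma)\int_Jf.\tag{2.3}$$
Lebesgue differentiation then gives $\beta\le C(\gamma)f$ a.e. on $E$. The assertion follows by taking all rational $\beta$ and all $n_0$, and letting $\gamma\downarrow\alpha$.

Fix $\delta\in(0,1/2)$ and an open interval $J'$ containing the closure of $J$. Put
$$m=m_N,\qquad\ell_n=\frac{2m}{\beta N}\Big(\frac nN\Big)^{\gamma-1},\qquad d=\frac{\ell_{2N}}{1-\delta},\qquad I_s=[s,s+d].$$
For large $N$, (1.4) gives
$$B_n(x)-A_n(x)\le\ell_n\qquad(x\in E,\ N\le n\le2N).\tag{2.4}$$

Let $E_N$ be the set of $s\in J$ such that every subinterval of $I_s$ of length $\delta d$ meets $E$ in positive measure. Each density point of $E$ in $J$ eventually belongs to $E_N$, so $\liminf|E_N|\ge|E\cap J|$. If $s\in E_N$, applying (2.4) at a point of $E\cap[s,s+\delta d]$ shows that $\nu_{2N}(I_s)\ge m$.

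We now count how these intervals are filled. Put
$$Z_n=\{s\in E_N:X_{n+1}\in I_s,\ \nu_n(I_s)<m\}.$$
Summing the increments of $\min(m,\nu_n(I_s))$ gives
$$m|E_N|=\int_{E_N}\min(m,\nu_N(I_s))\,ds+\sum_{n=N}^{2N-1}|Z_n|\le d\,\nu_N(J')+\sum_{n=N}^{2N-1}|Z_n|.\tag{2.5}$$

Suppose $s,s'\in Z_n$ and $0\le s'-s\le(1-\delta)d$. Then $I_s\cap I_{s'}$ contains a point $x\in E$. Both intervals contain fewer than $m\le m_n$ of the first $n$ observations, so the window at $x$ contains their union. By (2.4),
$$s'-s\le\ell_n-d\le\ell_n-\ell_{2N}.$$
Now $Z_n\subset[X_{n+1}-d,X_{n+1}]$. Outside the last $\delta d$ of this interval, $Z_n$ therefore has diameter at most $\ell_n-\ell_{2N}$. For large $N$ we conclude that
$$|Z_n|\le(\ell_n-\ell_{2N}+\delta d)\,1_{J'}(X_{n+1}).\tag{2.6}$$

By (1.2), the measures $N^{-1}\sum_{n=N}^{2N-1}1_{J'}(X_{n+1})\delta_{n/N}$ converge weakly to $\big(\int_{J'}f\big)\,dt$ on $[1,2]$. Insert (2.6) in (2.5), divide by $m$, and let $N\to\infty$. This gives
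$$|E\cap J|\le\frac2\beta\left(\int_1^2t^{\gamma-1}\,dt+\frac{2^\gamma\delta}{1-\delta}\right)\int_{J'}f.$$
Letting $\delta\downarrow0$ and shrinking $J'$ to $J$ proves (2.3).

(ii) We may assume $c>0$. Since $H\to\ln2$ as $p\to1/2$, we can choose $p$ as in Lemma 1.7 and $\lambda>1$ such that $\kappa=c\lambda^4/(2H)<1$. Put
$$n_k=\lceil\lambda^k\rceil,\qquad M_k=m_{n_k},\qquad\ell_k=\frac{2M_k}{c\,n_{k+1}},\qquad\pi_k=\lambda^3M_k\sum_{y\in\mathcal S(\ell_k)}\delta_y.$$
Since $M_{k+1}/M_k\to\lambda^\alpha<\lambda$, for large $k$ the lengths $\ell_k$ decrease and the measures $\pi_k$ increase.

Fix $\beta\in(1/2,1-\alpha)$ and divide the circle into cells of length $w_k=1/\lceil n_k^\beta\rceil$. Then $w_k/\ell_{k-1}\to\infty$. By Lemma 1.7, uniformly over these cells $\Gamma$,
$$\pi_k(\Gamma)=(\kappa+o(1))n_kw_k,\qquad\pi_{k-1}(\Gamma)=(\kappa+o(1))n_{k-1}w_k.$$
So for large $k$ we can add a multiple of Lebesgue measure in each cell to obtain a probability measure $\mu_k$ with
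$$\mu_k\ge\frac{\pi_k-\pi_{k-1}}{n_k-n_{k-1}},\qquad\mu_k(\Gamma)=w_k.\tag{2.7}$$

Rotate all these measures and sets by one uniform random angle, keeping the notation. Then $\Delta_k(u)=\mu_k[0,u]-u$ has mean zero, and $|\Delta_k|\le2w_k$. For $n_{k-1}<i\le n_k$ and $k\ge k_0$, define
$$G_i(u)=u+\chi_k(u)\Delta_k(u),\qquad\chi_k(u)=\min\{1/\lambda,\ ku,\ k(1-u)\}.$$
For earlier $i$, put $G_i(u)=u$. If $k_0$ is large, then $2kw_k\le1-1/\lambda$, and so
$$dG_i=\chi_k\,d\mu_k+(1-\chi_k+\chi_k'\Delta_k)\,du\ge\chi_k\,d\mu_k.\tag{2.8}$$
Thus $G_i$ is a distribution function. Since $\sum n_kk^2w_k^2<\infty$, condition (1.6) holds with $\varepsilon_i=2kw_k$ for large $k_0$.

Fix $u\in(0,1)$. Choose $k_1\ge k_0$ so that $\chi_k=1/\lambda$ on a fixed neighborhood of $u$ for all $k>k_1$. For large $k$, let $y\le u<y'$ be the neighbors of $u$ in $\mathcal S(\ell_k)$. By (2.7) and (2.8), the number of $U_1,\dots,U_{n_k}$ equal to $y$ has conditional mean at least $\lambda^2(M_k-M_{k_1})$. The same holds for $y'$.

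Eventually $M_{k+1}\le\lambda M_k$, and $M_k/k\to\infty$. By Chernoff's inequality and the Borel–Cantelli lemma, almost surely both numbers are at least $M_{k+1}$ for all large $k$. For $n_k\le n\le n_{k+1}$, the window at $u$ then lies in $[y,y']$, so
$$\tilde f_n(u)\ge\frac{2M_k}{n_{k+1}\ell_k}=c.$$
By (1.3) and Fubini's theorem, almost surely $\liminf f_n\ge cf$ a.e. □

## References

[1] J. Yu, "Consistency of an alternative nearest neighbor probability density function estimator," Statistical Research Report, University of Umeå, as cited in [2].

[2] X. Zeng and Q. Wu, "The rate of strong consistency of the nearest neighbor density estimator for negatively dependent random variables," 2012.

[3] D. O. Loftsgaarden and C. P. Quesenberry, "A nonparametric estimate of a multivariate density function," *Annals of Mathematical Statistics*, vol. 36, pp. 1049–1051, 1965.

[4] D. S. Moore and J. W. Yackel, "Consistency properties of nearest neighbor density function estimators," *Annals of Statistics*, vol. 5, pp. 143–154, 1977.

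[5] L. P. Devroye and T. J. Wagner, "The strong uniform consistency of nearest neighbor density estimates," *Annals of Statistics*, vol. 5, pp. 536–540, 1977.

[6] W. Wang and Y. Wu, "Consistency of nearest neighbor estimator of density function for m-END samples," *Brazilian Journal of Probability and Statistics*, vol. 36, pp. 369–384, 2022.

[7] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, vol. 52, pp. 14–17, 1949.

[8] F. Clément and S. Steinerberger, "Balanced stick breaking," arXiv:2511.14637, 2025.

[9] S. Korsky, "A resolution of the de Bruijn–Erdős consecutive-gap problem," arXiv:2609.07196, 2026.

[10] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, vol. 11, pp. 286–295, 1983.

[11] D. Mikulincer and Y. Shenfeld, "On the Lipschitz properties of transportation along heat flows," in *Geometric Aspects of Functional Analysis*, Springer, 2023.

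[12] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, pp. 351–360, 1954.

[13] S. Kakutani, "On equivalence of infinite product measures," *Annals of Mathematics*, vol. 49, pp. 214–224, 1948.

[14] S. Kakutani, "A problem of equidistribution on the unit interval [0, 1]," in *Measure Theory*, Lecture Notes in Mathematics, vol. 541, pp. 369–375, Springer, 1976.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edition, Wiley, 1971.
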